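# Limits of GNNQ: Stratified Augmentation Needs Depth Linear in the Locality of Completions

Claude

*Autonomous unpublished manuscript*

**Abstract.** GNNQ answers a tree-shaped query over an incomplete knowledge graph by adding rule-derived facts and then running a hypergraph neural network. It is known that $k(s+1)+1$ layers suffice if the hidden completion function is monotonic and $s$-local, at most $k$ facts are missing per answer, and some ordinary relational graph network computes the answers. Under the same assumptions, we determine how far the dependence on $s$ can be improved by changing the rules. We allow any Datalog program with recursion and stratified negation, without aggregation or new constants, that is chosen independently of $s$. If the predicates passed to the network have arity at most $r\ge2$, then a path query with $k$ atoms requires $(1+\frac{k-1}{r-1})s-O(1)$ layers in the worst case, whatever the width and precision of the network. The additive constant depends on the program and on $k$. For networks with arbitrary update functions, non-recursive path rules attain this coefficient on every tree-shaped query. In contrast, one program with inflationary negation per signature reduces the depth of such networks to two, and one layer is impossible.

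**Keywords:** Query answering · Knowledge graphs · Graph neural networks · Stratified Datalog · Lower bounds

## 1 Introduction

*Knowledge graphs* (KGs) often lack facts that are true, and so a query may have valid answers with no match in the data. A graph neural network can recover such answers from indirect evidence. Each layer, however, moves information across only one edge, and deep networks are difficult to train.

*KG augmentation* shifts part of this work to a symbolic engine. In the GNNQ approach of Pflueger, Tena Cucala, and Kostylev [15], the matches of query fragments become hyperedges, which are then processed by a *Hyper-Relational Graph Convolutional Network* (HRGCN). Their theorem bounds the required number of layers by $k(s+1)+1$, where $k$ is the number of missing facts per answer and $s$ is the radius of the evidence for each of them. The height of the query disappears from the bound, but $s$ remains.

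The rules of GNNQ use little of the power of a rule engine. A single recursive predicate can connect constants at any distance, and negation can select the connections that matter. It is therefore natural to hope that a better program removes $s$ as well. Arguments based on receptive fields cannot exclude this, because the augmented graph may have diameter one.

In this paper, we find the best coefficient of $s$ achievable by *stratified* programs, under the assumptions and in the network model of [15]. The program may depend on the query and on $k$, but, like the rules of GNNQ, not on $s$.

1. *Lower Bound.* For a path query with $k$ atoms over a fixed signature, every stratified program with output arity at most $r\geq 2$ leaves a worst-case depth of at least $(1+\frac{k-1}{r-1})s-O(1)$.
2. *Upper Bound.* Rules that list the paths with fewer than $r$ edges achieve this coefficient for every tree-shaped query. So the coefficient $k$ of [15] can be brought arbitrarily close to 1, but stratified programs cannot bring it lower.
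3. *Role of Stratification.* With inflationary negation, two layers suffice for all $k$ and $s$.

The main new tool is a hiding lemma. For each stratified program, it gives a way to store labels in a KG so that tree-shaped queries can read them, while each derived fact is independent of all labels except those attached to its own arguments.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *dataset* is a finite set of facts, and a *KG* is a dataset with only unary and binary facts. The constants of $\mathcal K$ form the set $\mathrm{Const}(\mathcal K)$. A map on constants *preserves* a predicate $H$ if $H(\bar a)$ implies $H(f(\bar a))$, and *reflects* it if the converse holds. A *homomorphism* preserves all predicates.

A *tree-CQ* $q(x)$ is a constant-free conjunctive query over unary and binary predicates whose binary atoms, read as undirected edges, form a tree rooted at $x$. Its *height* is measured in edges, and $q[\mathcal K]$ is its set of answers over $\mathcal K$.

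Given a dataset, we add an inverse fact $\bar R(b,a)$ for each binary fact $R(a,b)$, and define *colours* as follows. The colour $\chi_0(a)$ is the set of unary predicates true of $a$, and

$$\chi_{i+1}(a)=\Big(\chi_i(a),\ \{\!\{(H,\chi_i(b_2),\dots,\chi_i(b_m))\mid H(a,b_2,\dots,b_m)\text{ is a fact},\ m\ge2\}\!\}\Big).$$

An *HRGCN* [15, Definition 5] follows the same recursion with real vectors in place of colours. It applies arbitrary aggregation and combination functions in each of its $L\ge1$ layers, and then an arbitrary Boolean classifier. An *RGCN* is an HRGCN for predicates of arity at most two.

The vector of $a$ after $i$ layers is a function of $\chi_i(a)$. Conversely, there are countably many colours, so an HRGCN can encode them injectively. Hence *a property of constants is computed by an $L$-layer HRGCN on a class of datasets if and only if it is a function of $\chi_L$ on that class*. By induction on the height, being an answer to a tree-CQ of height $h$ is a function of $\chi_h$.

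## 3 Depth of Query Answering over Augmented KGs

Let us fix a finite set $\mathrm{Pred}$ of unary and binary predicates. A *completion function* maps each KG $\mathcal K$ over $\mathrm{Pred}$ to a KG $\mathcal K^*\supseteq\mathcal K$ over $\mathrm{Pred}$ with the same constants. The *goal function* of a tree-CQ $q$ is $g_q(\mathcal K)=q[\mathcal K^*]$. The next definition collects the hypotheses of [15, Theorem 1].

**Definition 1.** *For $k,s\ge1$, a completion function is $(q,k,s)$-admissible if*

- *it is monotonic: each homomorphism from $\mathcal K_1$ to $\mathcal K_2$ is also one from $\mathcal K_1^*$ to $\mathcal K_2^*$;*
- *it is $s$-local: each $\alpha\in\mathcal K^*$ belongs to $\mathcal K_\alpha^*$ for some $\mathcal K_\alpha\subseteq\mathcal K$ in which every constant is at undirected distance at most $s$ from every constant of $\alpha$;*
- *it is $k$-incomplete: each answer in $q[\mathcal K^*]$ has a match using at most $k$ facts outside $\mathcal K$; and*
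- *some RGCN computes $g_q$ without augmentation.*

**Definition 2.** *An augmentation $\mathcal P$ extends each KG $\mathcal K$ to a dataset $\mathcal P(\mathcal K)$ with the same constants, by adding facts over a fixed finite set of fresh predicates. Some of these are output predicates, and $\mathcal P$ is $r$-ary if they have arity at most $r$. The network receives $\mathcal K$ and the output facts. We let $\mathrm{depth}(\mathcal P,q,k,s)$ be the least $L$ such that, for each $(q,k,s)$-admissible completion function, some $L$-layer HRGCN computes $g_q$ from this input.*

The result of [15] says that $\mathrm{depth}(\mathcal R_q,q,k,s)\le k(s+1)+1$ for the fragment rules $\mathcal R_q$. Our lower bound needs only the following semantic property of programs.

**Definition 3.** *An augmentation $\mathcal P$ is stratified if its fresh predicates can be split into strata $\Sigma_1,\dots,\Sigma_t$, with $t\geq1$ and $\Sigma_0=\mathrm{Pred}$, so that the following holds for all $j\in[t]$ and all KGs $\mathcal K,\mathcal K'$. Every injection from the constants of $\mathcal P(\mathcal K)$ to those of $\mathcal P(\mathcal K')$ that preserves and reflects $\Sigma_0,\dots,\Sigma_{j-1}$ also preserves $\Sigma_j$.*

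*Example 1.* Every constant-free Datalog program with inequalities and stratified negation [1] satisfies Definition 3. Indeed, such an injection sends each derivation in stratum $j$ to a derivation. This covers $\mathcal R_q$, all first-order definitions, and nested transitive closures. A stratum may also evaluate any homomorphism-closed query, even an undecidable one. Auxiliary predicates may have any arity. Counting aggregates and built-in orders are not covered.

## 4 Construction of Hard Instances

In this section, $\mathrm{Pred}$ is the signature $\mathrm{Sig}$ with unary predicates $A,B$ and binary predicates $R,E,F,C,S$. We fix $r\ge2$ and an $r$-ary stratified augmentation $\mathcal P$ with $t$ strata, and put

$$N=2r+2,\qquad d=N+1.$$

The construction has three steps. In Sect. 4.1, we hide labels from $\mathcal P$. In Sect. 4.2, we define a completion function that reads them. In Sect. 4.3, we arrange the labels so that a network can combine them only slowly.

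### 4.1 Hiding of Labels

A tree-CQ can test whether a linear order has more than $n$ elements. A single stratum, however, cannot tell sufficiently long orders apart. A second stratum could do so by defining the successor relation. We therefore encode the order itself by the lengths of further orders, once for each stratum.

**Definition 4.** *A gadget of level 0 is a single constant, its root. It is long if it satisfies $B$ and short otherwise. A gadget of level $j\ge1$ and size $n\geq1$ has a root $o$, points $o\cdot p$ for $p\in[n]$, and a gadget of level $j-1$ with root $o\cdot(p,p')$ for each $(p,p')\in[n]^2$. Its additional facts are*

$$C(o,\ o\cdot p),\qquad S(o\cdot p,\ o\cdot(p,p')),\qquad S(o\cdot(p,p'),\ o\cdot p').$$

*It is ordered if the gadget at $(p,p')$ is long for $p<p'$ and short otherwise. Given a number $n_j$, the short and long gadgets of level $j$ are the ordered ones of sizes $n_j$ and $n_j+1$, respectively.*

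**Definition 5.** *A frame of size $n$ has a main constant for each $u\in[n]^d$, and the facts*

$$E(u,v)\ \text{ if } v_1\in\{u_2,\dots,u_d\},\qquad F(u,v)\ \text{ if } (v_1,\dots,v_{d-1})=(u_2,\dots,u_d).$$

*Each $u$ also has $d$ gadgets of level $t$, whose roots form a directed $S$-path $u,\ u\cdot\langle1\rangle,\dots,u\cdot\langle d\rangle$. For a labelling $\lambda\colon[n]^d\to\{0,\dots,d\}$, we let $\mathcal K_\lambda$ be the frame in which the gadget at $u\cdot\langle i\rangle$ is long if $\lambda(u)=i$ and short otherwise.*

Every constant of a frame is a word $uw$, where the *base* $u$ is a main constant and the suffix $w$ may be empty. To read the labels, let $\tau_0(x)=B(x)$ and

$$\tau_j(x)=\exists\bar y,\bar z.\ C(x,y_0)\wedge\bigwedge_{i=1}^{n_j}\big(S(y_{i-1},z_i)\wedge\tau_{j-1}(z_i)\wedge S(z_i,y_i)\big).$$

By induction, $\tau_j$ holds at the root of a gadget of level $j$ in $\mathcal K_\lambda$ exactly when the gadget is long, because it asks for $n_j+1$ increasing points. For $i\in[d]$, let $\mathrm{Lab}_i(x)$ be the tree-CQ that follows $i$ forward $S$-edges and then tests $\tau_t$. A main constant $u$ satisfies $\mathrm{Lab}_i$ if and only if $\lambda(u)=i$.

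**Lemma 1 (Hiding).** *The numbers $n_1,\dots,n_t$ can be chosen so that the following holds. Let $n\ge n_t$, let $\lambda,\lambda'$ be labellings of $[n]^d$, and let $\pi$ be a permutation of $[n]$, acting coordinatewise on main constants. Let $u^1w^1,\dots,u^mw^m$ be constants of $\mathcal K_\lambda$ with $\lambda'(\pi(u^i))=\lambda(u^i)$ for all $i$. Then, for each $m$-ary predicate $H$,*

$$H(u^1w^1,\dots,u^mw^m)\in\mathcal P(\mathcal K_\lambda)\iff H(\pi(u^1)w^1,\dots,\pi(u^m)w^m)\in\mathcal P(\mathcal K_{\lambda'}).$$

We fix these numbers from now on. Crucially, they do not depend on $n$.

### 4.2 Queries and Completion Functions

For $k\ge1$, our query is

$$q_k(x_1)=\exists x_2,\dots,x_k.\ R(x_1,x_2)\wedge\dots\wedge R(x_{k-1},x_k)\wedge A(x_k).$$

Let $c$ be $d$ plus the largest height of the queries $\mathrm{Lab}_i$. Let $s>c$ and $\ell=s-c$. With intermediate variables existentially quantified and $\mathrm{Tree}_0$ true, define

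$$\mathrm{Path}_m(y_0,y_m)=\bigwedge_{j=1}^m\big(F(y_{j-1},y_j)\wedge\mathrm{Lab}_d(y_j)\big),$$

$$\mathrm{Tree}_{m+1}(x)=\bigwedge_{i=1}^N\big(E(x,y_i)\wedge\mathrm{Lab}_i(y_i)\wedge\mathrm{Tree}_m(y_i)\big).$$

The completion function applies the two rules

$$R(x,y)\leftarrow\mathrm{Path}_\ell(x,y),\qquad A(x)\leftarrow\mathrm{Path}_d(x,y)\wedge\mathrm{Tree}_\ell(y).$$

This function is $(q_k,k,s)$-admissible. It is monotonic because the rules are positive. It is $s$-local because the bodies mention neither $R$ nor $A$, and each body variable is within distance $\ell+c=s$ of each head variable. It is $k$-incomplete because $q_k$ has $k$ atoms. Finally, unfolding the rules expresses the goal function as a finite union of tree-CQs, so an RGCN computes it.

### 4.3 Labelling of Frames

The labels will describe a parity circuit. Let $M=(k-1)\ell+d$. Take a complete $N$-ary tree of height $\ell$ with root $\gamma_0$, and add $\gamma_1,\dots,\gamma_M$ above it, with $\gamma_{j-1}$ the only child of $\gamma_j$. We call $\gamma_0,\dots,\gamma_M$ *chain gates* and all other nodes *tree gates*.

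A frame has a constant for every $d$-tuple, and a network could use these constants to store shortcuts between distant gates. To prevent this, we split the value of each chain gate into shares.

Give each gate $\gamma$ a *cell* $z_\gamma$. List $z_{\gamma_M},\dots,z_{\gamma_0}$, followed by the cells of the $N$ children of $\gamma_0$. Each gate has a *scope*, which is a tuple of $d$ distinct cells, and a *carrier*, which is a set of cells.

- The scope of $\gamma_j$ consists of the $d$ consecutive entries of the list starting at $z_{\gamma_j}$. Its carrier consists of the first $N$ of them.
- The scope of a tree gate $\gamma$ is $z_\gamma$ followed by the cells of its children, or by $N$ fresh cells if $\gamma$ is a leaf. Its carrier is $\{z_\gamma\}$.

Thus the scope of each gate contains its own carrier and those of its children.

A *token* is a cell $z$ together with one bit, called a *share*, for each gate whose carrier contains $z$. We add unused cells until there are $n\ge n_t$ tokens, and identify the tokens with $[n]$. Each main constant then lies *over* a $d$-tuple of cells.

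If $u$ lies over a scope containing the carrier of $\gamma$, let $\mathrm{val}_\gamma(u)$ be the sum modulo 2 of the shares of $\gamma$ in $u$. A constant $u$ over the scope of $\gamma$ is *valid* if

$$\mathrm{val}_\gamma(u)=\sum_{\gamma'\text{ a child of }\gamma}\mathrm{val}_{\gamma'}(u)\pmod 2.$$

For a leaf, this requires the value 0.

**Definition 6.** *The labelling $\lambda$ assigns $d$ to valid constants over scopes of chain gates. It assigns $i\in[N]$ to valid constants over the scope of a tree gate that is the $i$-th child of its parent. It assigns 0 to all other main constants.*

Let $a_0$ be the constant over the scope of $\gamma_M$ with all shares zero. Let $a_1$ be obtained from $a_0$ by flipping one share of $\gamma_M$ and one share of $\gamma_{M-1}$.

**Lemma 2.** *The constant $a_0$ belongs to $q_k[\mathcal K_\lambda^*]$, and $a_1$ does not.*

**Lemma 3.** *After augmentation of $\mathcal K_\lambda$ by $\mathcal P$, we have $\chi_L(a_0)=\chi_L(a_1)$ for all $L<\ell+\lfloor (k-1)\ell/(r-1)\rfloor$.*

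## 5 Limits of Knowledge Graph Augmentation

Lemmas 2 and 3 immediately give our main result.

**Theorem 1.** *For each $r\ge2$ and each $r$-ary stratified augmentation $\mathcal P$ over $\mathrm{Sig}$, there is a constant $c$ such that, for all $k\ge1$ and $s>c$,*

$$\mathrm{depth}(\mathcal P,q_k,k,s)\ \ge\ (s-c)+\Big\lfloor\frac{(k-1)(s-c)}{r-1}\Big\rfloor .$$

Very simple rules match this bound. Let $\mathcal P_r$ contain, for each word $w=R_1\cdots R_m$ of binary predicates and their inverses with $1\le m<r$, the rule

$$H_w(y_0,\dots,y_m)\leftarrow R_1(y_0,y_1)\wedge\dots\wedge R_m(y_{m-1},y_m).$$

**Theorem 2.** *For each $\mathrm{Pred}$, each tree-CQ $q$ of height $h$, and all $r\ge2$ and $k,s\ge1$,*

$$\mathrm{depth}(\mathcal P_r,q,k,s)\ \le\ s+\frac{(k-1)s}{r-1}+2h+k .$$

**Corollary 1.** *For $k\geq1$ and $r\geq2$, with $\mathcal P$ ranging over the $r$-ary stratified augmentations over $\mathrm{Sig}$,*

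$$\min_{\mathcal P}\ \liminf_{s\to\infty}\ \frac{\mathrm{depth}(\mathcal P,q_k,k,s)}{s}\ =\ 1+\frac{k-1}{r-1}.$$

The rules $\mathcal P_2$ merely copy edges, so they amount to no augmentation. Hence, on $q_k$, a stratified program that outputs only node labels and binary edges saves at most an additive constant in worst-case depth. On $q_1$, the same holds for every arity.

The next theorem shows that stratification is essential.

**Theorem 3.** *For each $\mathrm{Pred}$, there is a 3-ary augmentation $\mathcal P$, defined in Datalog with inflationary negation, such that $\mathrm{depth}(\mathcal P,q,k,s)\le2$ for all tree-CQs $q$ and all $k,s\geq1$. Over $\mathrm{Sig}$, no augmentation, stratified or not, has $\mathrm{depth}(\mathcal P,q_1,1,s)=1$ for all $s$.*

Theorem 1 is asymptotic in $s$: our proof gives no explicit bound on $c$, and so it makes no prediction for small radii. The dependence of $c$ on $\mathcal P$ is unavoidable. A program chosen after $s$ could precompute the finitely many inequivalent tree-CQs of height at most $ks+2h$, and these determine the goal function by Lemma 5 below. Also, the upper bounds, like that of [15], assert the existence of networks and do not address training.

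## 6 Related Work

*Pattern-Based Networks.* The closest result is the upper bound of [15]. Related architectures use homomorphism counts as features [3] or pass messages along pattern matches [14]. Recent work characterises the expressive power of the latter [16] and of non-recursive neuro-relational programs [17]. We instead bound depth against all stratified preprocessing, including recursion. The link between hypergraph networks and colour refinement is standard [11]. The impossibility results of Loukas [13] concern the product of depth and width, while our width is unrestricted.

*Weisfeiler–Leman Lower Bounds.* Encoding parity constraints by their local solutions, and moving a violated constraint away from the observer, is the method of Cai, Fürer, and Immerman [5]. It underlies lower bounds on refinement rounds [4, 8, 9], and we use it for Lemma 3. Those bounds concern formulas of bounded quantifier depth, so they do not by themselves apply after a recursive program has run.

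*Expressiveness of Datalog.* Grohe and Schwandtner [10] proved that Datalog is bounded on linear orders by analysing the gaps between the elements of a tuple. A single level of Lemma 1 uses this idea. Our contribution there is the nesting, which handles all strata and works uniformly in arbitrarily large frames. Kolaitis [12] separated stratified programs from fixpoint logic using game trees. Such trees cannot store our labels, since those of equal height with the same set of leaf colours are homomorphically equivalent. Dawar and Kreutzer [6] separated positive Datalog from homomorphism-closed fixpoint queries. The upper bound in Theorem 3 is a short application of the ordering theorem of Abiteboul and Vianu [2, 7].

## 7 Conclusion and Future Work

Under the assumptions of [15], we determined the optimal worst-case coefficient of $s$ for stratified augmentations of each arity $r\geq2$. It equals $1+(k-1)/(r-1)$, and path rules attain it. Inflationary negation removes the dependence on $s$ altogether. We leave open the case of stratified programs with counting aggregates, which can measure our gadgets, and the growth of $c$ with the size of the program.

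**Supplemental Material Statement.** Complete proofs of Lemmas 1–3 and Theorems 2 and 3 follow the references.

## Supplemental Material

### A Proof of Lemma 1

We choose $n_1,\dots,n_t$ in turn. Let $j\in[t]$, and suppose that $n_1,\dots,n_{j-1}$ are fixed, so that ordered gadgets of level $j$ are defined.

*Frames and Maps.* The *blocks* of a frame are its gadgets of positive level and the frame itself, which we give level $t+1$. A block of size $n$ has *indices* $[n]$. In the word naming a constant, the coordinates of the base are indices of the frame, and the numbers $p$ or $p,p'$ that follow a root $o$ are indices of the gadget at $o$.

A *$j$-frame* is a frame whose gadgets of level $j$ are all ordered. Its blocks of level at least $j$ may have arbitrary, unequal sizes, and the least of these sizes is its *width*.

A *$j$-map* between $j$-frames renames constants from left to right, keeping the letters $\langle i\rangle$. For each block, it uses an injection from the indices of that block to those of its image. This injection is arbitrary above level $j$, increasing at level $j$, and the identity below level $j$. Increasing injections preserve and reflect $p<p'$, so each gadget below level $j$ is sent onto an identical copy. Hence $j$-maps are injective, and they preserve and reflect $\Sigma_0$.

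We maintain the following statement, which holds for $j=1$ with $m_1=1$.

> $(I_j)$ There is $m_j$ such that all $j$-maps between $j$-frames of width at least $m_j$ preserve and reflect $\Sigma_0,\dots,\Sigma_{j-1}$ after augmentation.

By Definition 3, these maps also preserve $\Sigma_j$.

*Shapes and Gaps.* Given a tuple $\bar a$ of constants in a $j$-frame, an index of a block is *marked* if it occurs in $\bar a$ as an index of that block. Two tuples, possibly in different $j$-frames, have the same *$j$-shape* if one becomes the other by renaming the marked indices of each block injectively, under the same three restrictions as for $j$-maps. Indices below level $j$ are bounded, so there are finitely many $j$-shapes of each length.

For each gadget of level $j$ with a marked index, count the unmarked indices before, between, and after the marked ones. Concatenate these counts, taking the gadgets in order of first occurrence in $\bar a$, to obtain a vector $\mathrm{gap}(\bar a)$. Its dimension depends only on the shape. We have the following extension property.

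> $(*)$ Let $\bar a$ in $\mathcal K$ and $\bar b$ in $\mathcal K'$ have the same $j$-shape, with $\mathrm{gap}(\bar a)\le\mathrm{gap}(\bar b)$ componentwise. If the width of $\mathcal K'$ is at least the size of every block of $\mathcal K$, then some $j$-map sends $\bar a$ to $\bar b$.

To see this, extend the renaming of marked indices block by block, from the top. Above level $j$, the target block has enough indices. At level $j$, an increasing extension exists by the inequality on gaps if the gadget has a marked index, and by the inequality on sizes otherwise. Below level $j$, use the identity.

*Choice of $n_j$.* For $H\in\Sigma_0\cup\dots\cup\Sigma_j$ and a $j$-shape $\sigma$ of the appropriate length, let $\Gamma_{H,\sigma}$ contain $\mathrm{gap}(\bar a)$ whenever $\bar a$ has shape $\sigma$ in a $j$-frame $\mathcal K$ of width at least $m_j$ and $H(\bar a)\in\mathcal P(\mathcal K)$. By Dickson's lemma, every subset of $\mathbb N^e$ has finitely many componentwise minimal elements. For each minimal element of each $\Gamma_{H,\sigma}$, select one witnessing frame and tuple. Let $n_j\ge m_j$ be at least the size of every block in these finitely many frames.

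Now let $\bar b$ have shape $\sigma$ in a $j$-frame $\mathcal K'$ of width at least $n_j$. We claim that

$$H(\bar b)\in\mathcal P(\mathcal K')\iff \mathrm{gap}(\bar b)\text{ dominates a minimal element of }\Gamma_{H,\sigma}.\tag{1}$$

If the left side holds, then $\mathrm{gap}(\bar b)\in\Gamma_{H,\sigma}$, which gives the right side. If the right side holds, then $(*)$ provides a $j$-map sending the selected witness to $\bar b$, and this map preserves $H$. So the truth of $H(\bar b)$ depends only on the shape and gap vector of $\bar b$.

*Induction Step.* Let $j<t$ and $m_{j+1}=n_j$. In a $(j+1)$-frame, every gadget of level $j$ is short or long. Thus a $(j+1)$-frame of width at least $n_j$ is also a $j$-frame of width at least $n_j$. A $(j+1)$-map sends each gadget of level $j$ identically onto a copy, so it preserves $j$-shapes and their gap vectors. By (1), it preserves and reflects $\Sigma_0,\dots,\Sigma_j$. This proves $(I_{j+1})$.

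Finally, $\mathcal K_\lambda$ and $\mathcal K_{\lambda'}$ are $t$-frames of width at least $n_t$. The two tuples in the lemma have the same $t$-shape. They also have the same gap vector, because corresponding bases have equal labels and hence identical gadgets. Equivalence (1) for $j=t$ completes the proof. ∎

### B Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** The KG $\mathcal K_\lambda$ has no $R$- or $A$-facts. So a constant $a$ is an answer exactly when $\mathcal K_\lambda$ satisfies $\exists y.\,\mathrm{Path}_M(a,y)\wedge\mathrm{Tree}_\ell(y)$. The all-zero constants over the scopes are valid, and they form a match for $a_0$.

Suppose there is a match for $a_1$. Call $u$ *odd at $\gamma$* if it is valid over the scope of $\gamma$ and $\mathrm{val}_\gamma(u)=1$. Then $a_1$ is odd at $\gamma_M$.

Let $u$ be odd at $\gamma_j$ with $j\ge1$. An $F$-successor of $u$ with label $d$ starts with a token of $z_{\gamma_{j-1}}$, so it is valid over the scope of $\gamma_{j-1}$. It agrees with $u$ on the carrier of $\gamma_{j-1}$, so it is odd at that gate. Hence the match sends $y$ to a constant that is odd at $\gamma_0$.

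Next, let $u$ be odd at a gate with $N$ children. Some child $\gamma'$, say the $i$-th, has $\mathrm{val}_{\gamma'}(u)=1$. An $E$-successor of $u$ with label $i$ is valid over the scope of $\gamma'$ and agrees with $u$ on $z_{\gamma'}$, so it is odd at $\gamma'$. Following the match for $\ell$ steps yields a constant that is odd at a leaf, which contradicts validity. ∎

For Lemma 3, all colours refer to $\mathcal K_\lambda$ with the output facts of $\mathcal P$. A *shift* $\varphi$ selects some share positions in each cell and flips them in all tokens of that cell. It is thus a permutation of $[n]$. Its *effect* is the set of gates for which an odd number of positions is selected. A set $X$ of gates *violates* $\gamma$ if it contains an odd number of gates among $\gamma$ and its children. A $d$-tuple $\bar z$ of cells *sees* $\gamma$ if it contains the carrier of $\gamma$.

We call $X$ *$i$-invisible at $\bar z$* if

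$$\lambda(u)=\lambda(\varphi(u))\quad\text{and}\quad\chi_i(uw)=\chi_i(\varphi(u)w)$$

for every constant $uw$ with $u$ over $\bar z$ and every shift $\varphi$ whose effect agrees with $X$ on the gates seen by $\bar z$. This property depends only on the part of $X$ that $\bar z$ sees.

**Lemma 4.**

*(a) A set $X$ is 0-invisible at $\bar z$ unless $\bar z$ is the scope of a gate violated by $X$.*

*(b) Suppose that, for all $\bar z_2,\dots,\bar z_r$, some set $X'$ agrees with $X$ on the gates seen by $\bar z_1$ and is $i$-invisible at each of $\bar z_1,\dots,\bar z_r$. Then $X$ is $(i+1)$-invisible at $\bar z_1$.*

*Proof.* (a) If $\bar z$ is not a scope, all constants over it have label 0. If it is the scope of $\gamma$, it sees $\gamma$ and its children, so the shift preserves validity and invalidity when $X$ does not violate $\gamma$. In both cases labels are preserved, and Lemma 1 gives equality of unary facts.

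(b) Fix $\varphi$ and $a=uw$ as in the definition, and let $a'=\varphi(u)w$. The hypothesis implies that $X$ is $i$-invisible at $\bar z_1$. So the labels agree and $\chi_i(a)=\chi_i(a')$.

Group the facts $H(a,b_2,\dots,b_m)$ received by the network, including inverse facts, by $H$ and by the tuples $\bar z_2,\dots,\bar z_m$ over which the bases of $b_2,\dots,b_m$ lie. Group the facts starting at $a'$ in the same way. Fix one group. Since $m\le r$, the hypothesis supplies a set $X'$ for it, after padding with copies of $\bar z_1$.

There is a shift $\varphi'$ with effect $X'$ that agrees with $\varphi$ on the cells of $\bar z_1$. Indeed, the gates seen by $\bar z_1$ already have the correct parity. Every other gate has a share position outside $\bar z_1$, which can be adjusted without affecting any other gate.

By invisibility, $vw'\mapsto\varphi'(v)w'$ permutes the constants with base over each $\bar z_j$, and it preserves their colours $\chi_i$ and the labels of their bases. It sends $a$ to $a'$. By Lemma 1, it therefore maps the group at $a$ bijectively onto the group at $a'$. Taking the union over all groups gives $\chi_{i+1}(a)=\chi_{i+1}(a')$. ∎

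By induction, the empty set is $i$-invisible at every tuple for every $i$.

**Proof of Lemma 3.** For a gate $\gamma$, let $X_\gamma$ consist of $\gamma$ and its ancestors. This set violates only $\gamma$. A tuple *guards* a gate with $N$ children if it sees at least $r+2$ of them. Since $d=2r+3$, each tuple guards at most one gate.

*Claim 1. If $\gamma$ belongs to the $N$-ary tree, has height greater than $i$, and is not guarded by $\bar z_1$, then $X_\gamma$ is $i$-invisible at $\bar z_1$.*

For $i=0$, the scope of $\gamma$ guards $\gamma$, so it differs from $\bar z_1$ and Lemma 4(a) applies. For the step, let $\gamma$ have height greater than $i+1$, and let $\bar z_2,\dots,\bar z_r$ be given. At least $N-(r+1)=r+1$ children of $\gamma$ are not seen by $\bar z_1$. One of these, $\gamma'$, is guarded by none of the $r$ tuples. By induction, $X_{\gamma'}=X_\gamma\cup\{\gamma'\}$ is $i$-invisible at all of them, and Lemma 4(b) proves the claim.

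Now let $X=X_{\gamma_0}$, the set of all chain gates. The carriers of two non-consecutive chain gates together contain at least $N+2>d$ cells. Hence a tuple sees at most two chain gates, and if it sees two, they are consecutive.

*Claim 2. If every chain gate $\gamma_j$ seen by $\bar z_1$ has $j\ge N+i(r-1)$, then $X$ is $(\ell-1+i)$-invisible at $\bar z_1$.*

If $\bar z_1$ sees no chain gate, then $X$ agrees there with the empty set. So assume that it sees one.

For $i=0$, at least $N$ of the $N+1$ entries of $\bar z_1$ are cells of chain gates. Thus $\bar z_1$ does not guard $\gamma_0$, and Claim 1 applies.

For the step, suppose that the chain gates seen by $\bar z_1$ have indices at least $N+(i+1)(r-1)$, and let $\bar z_2,\dots,\bar z_r$ be given. Link two chain gates if one of the $r$ tuples sees both. Let $X'$ be the connected component containing the chain gates seen by $\bar z_1$. Each of the other $r-1$ tuples contributes at most one link, so all indices in $X'$ are at least $N+i(r-1)$.

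If one of the $r$ tuples sees no gate of $X'$, then $X'$ agrees there with the empty set. Otherwise, all chain gates that it sees are in $X'$, so $X'$ agrees there with $X$ and the induction hypothesis applies. In either case, $X'$ is $(\ell-1+i)$-invisible at that tuple. Lemma 4(b) proves the claim.

The only chain gates seen by the scope of $\gamma_M$ are $\gamma_M$ and $\gamma_{M-1}$, and $M-1=N+(k-1)\ell$. So Claim 2 applies with $i=\lfloor(k-1)\ell/(r-1)\rfloor$. Moreover, $a_1=\varphi(a_0)$ for a shift with effect $\{\gamma_M,\gamma_{M-1}\}$, which agrees with $X$ on the gates seen by this scope. Thus $a_0$ and $a_1$ have the same colour $\chi_{\ell-1+i}$, and hence the same earlier colours. ∎

### C Proof of Theorem 2

Fix a $(q,k,s)$-admissible completion function, where $q(x)$ has height $h$.

**Lemma 5.** *For each $a\in g_q(\mathcal K)$, there is a tree-shaped KG $\mathcal T$ with root $\rho\in g_q(\mathcal T)$ and a homomorphism to $\mathcal K$ sending $\rho$ to $a$. Moreover, $\mathcal T$ has a subtree $W$, consisting of $\rho$ and at most $k$ paths from $\rho$ of length at most $h+(k-1)s$, such that every constant of $\mathcal T$ is within distance $s+h$ of $W$.*

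*Proof.* Let an RGCN with $L_0$ layers compute $g_q$. Let $\mathcal U$ be the standard unravelling of $\mathcal K$ at $a$. Its constants are the walks from $a$ of length at most $L_0$ that traverse facts in either direction and never immediately undo a step. Each walk inherits the unary facts of its endpoint and is joined to its one-step extensions by copies of the traversed facts.

The endpoint map is a homomorphism, and it is bijective on the edges at each walk of length less than $L_0$. So the root $\rho$ has the same unaugmented colour $\chi_{L_0}$ as $a$, and $\rho\in g_q(\mathcal U)$.

Take a match $\mu$ of $q$ at $\rho$ in $\mathcal U^*$ whose facts outside $\mathcal U$ are $\alpha_1,\dots,\alpha_m$, with $m\le k$. Locality gives a KG $\mathcal U_i\subseteq\mathcal U$ for each $\alpha_i$. Let $\mathcal T$ consist of all the $\mathcal U_i$ and the facts of $\mathcal U$ used by $\mu$. It is a connected part of $\mathcal U$ containing $\rho$, and monotonicity gives $\rho\in g_q(\mathcal T)$.

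Among the variables of atoms mapped to $\alpha_i$, choose one closest to $x$, and let $u_i$ be its image. The query path to this variable gives a walk from $\rho$ to $u_i$ of length at most $h$ that avoids $\alpha_i$. Shorten it to a path, and replace each $\alpha_j$ on it by a path of length at most $s$ in $\mathcal U_j$. This shows that $u_i$ is within distance $h+(k-1)s$ of $\rho$ in $\mathcal T$. Let $W$ consist of $\rho$ and the paths in $\mathcal T$ from $\rho$ to the $u_i$.

Every constant of $\mathcal U_i$ is within distance $s$ of $u_i$. Every other constant of $\mathcal T$ is the image of a query variable. Following the query from that variable towards $x$ reaches $\rho$ or a constant of some $\mathcal U_i$ within $h$ steps in $\mathcal T$. ∎

Given $a\in g_q(\mathcal K)$, take $\mathcal T$ and $W$ from Lemma 5. A rooted tree *matches at $b$* if it has a homomorphism sending its root to $b$. For $v\in W$, let $\mathcal T_v$ be the subtree rooted at $v$. Let $\mathcal T_v^-$ be obtained from it by deleting the branches that start along $W$. The tree $\mathcal T_v^-$ has height at most $s+h$, so whether it matches at $b$ is a function of $\chi_{s+h}(b)$.

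Cut $W$ into paths at its at most $k-1$ branching nodes. Cut each of these paths into pieces with $r-1$ edges and at most one shorter piece. Each branch of $W$ then consists of at most $k+\frac{h+(k-1)s}{r-1}$ pieces.

Let $v$ be an endpoint of a piece. Then $\mathcal T_v$ matches at $b$ if and only if $\mathcal T_v^-$ matches at $b$ and, for each downward piece $v,v_1,\dots,v_m$ spelling a word $w$, there is a fact $H_w(b,b_1,\dots,b_m)$ such that

- $\mathcal T^-_{v_j}$ matches at $b_j$ for each $j<m$, and
- $\mathcal T_{v_m}$ matches at $b_m$.

Working upwards, we spend one further layer per piece. Hence, after augmentation by $\mathcal P_r$, whether $\mathcal T$ matches at $b$ is a function of $\chi_L(b)$, where

$$L=\Big\lfloor s+\frac{(k-1)s}{r-1}+2h+k\Big\rfloor.$$

Suppose that $b$ in a KG $\mathcal K'$ has the same colour $\chi_L$ as $a$. Then $\mathcal T$ matches at $b$, and monotonicity gives $b\in g_q(\mathcal K')$. Thus membership in the goal function is a function of $\chi_L$. ∎

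### D Proof of Theorem 3

We use two published results. First, for each finite signature, a fixpoint query defines on every finite structure a total preorder $\preceq$ in which two elements are equivalent exactly when they satisfy the same two-variable first-order formulas [2, 7]. Second, Datalog with inflationary negation expresses all fixpoint queries [1, Chap. 14].

Let $\mathcal P$ output $O(x,y)$ whenever $y\preceq x$. For each binary predicate $R$, let it also output $H_R(x,y,z)$ for every constant $x$ and every fact $R(y,z)$.

The colour $\chi_1(b)$ records the unary facts of $b$ and the number of $y\preceq b$, which identifies the class of $b$ within the KG. Through the predicates $H_R$, the colour $\chi_2(a)$ records which classes are joined by which predicates. It therefore determines, up to isomorphism, the connected component of the quotient KG rooted at the class of $a$.

In a finite structure, each class is definable by a two-variable formula. So equivalent constants have neighbours in the same classes along each predicate and its inverse. It follows that a rooted tree matches at $a$ if and only if it matches at the class of $a$ in the quotient. Thus $\chi_2(a)$ determines all trees that match at $a$. By Lemma 5 and monotonicity, it determines whether $a\in g_q(\mathcal K)$, and two layers suffice.

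For the second statement, fix any augmentation over $\mathrm{Sig}$. For $w\in\{E,F\}^s$, let $\mathcal K_w$ be a directed path from $a$ that spells $w$. After augmentation, $\chi_1(a)$ is described by $\chi_0(a)$ and a fixed number of counts, each bounded by a polynomial in $s$. So it takes polynomially many values, and for large $s$ two distinct words $w,w'$ give the same colour.

Consider the completion function that adds $A(x)$ whenever a directed walk from $x$ spells $w$. It is $(q_1,1,s)$-admissible, and it makes $a$ an answer over $\mathcal K_w$ but not over $\mathcal K_{w'}$. Hence one layer does not suffice. ∎
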